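\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Fixed-Order KKL-based Interval Observer with Vanishing Width for Regular Nonlinear Systems under Tightly Bounded Random Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kazantzis-Kravaris/Luenberger (KKL) interval observer of Dinh and Tran encloses the state of a nonlinear discrete-time system, and its width tends to zero when there is no noise. We give an event-triggered observer of fixed order that keeps both guarantees under weaker assumptions and can also converge when the noise persists. As in their theorem, there is no process disturbance. Suppose that the measurement noise is random, has a small enough amplitude $\delta$, and comes within $u$ of each of its bounds with probability of order $u/\delta$. Under a metric regularity condition on the system, the expected width at time $k$ is then $O(\delta/k)$, while the enclosure still holds for every admissible noise sequence. For independent, identically distributed noise, the best worst-case constant achievable with unlimited memory is approached arbitrarily closely. The regularity condition is necessary for any interval observer to have this rate uniformly over initial states and small uniform noises. Given Lipschitz distinguishability, it holds for integrable maps and on compact invariant parts of the basin of a hyperbolic limit cycle. No data-independent linear filter of fixed order has this uniform rate, unless nearby solutions merge on their own.
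\end{abstract}

\section{Introduction}
Interval observers, introduced in \cite{gouze}, return two vectors that are guaranteed to bracket the state. Most nonlinear designs use some structure of the model, such as bounded Jacobians or a mixed-monotone decomposition \cite{tahir,khajenejad}; see \cite{holzinger} for a recent comparison of set-based observers. Dinh and Tran \cite{dinh} removed the need for such structure by means of the discrete-time KKL theory of \cite{brivadis,tran}. They run a linear interval filter in transformed coordinates and map its bounds back. Their Theorem~1 assumes invertible dynamics, global Lipschitz bounds and Lipschitz backward distinguishability. It shows that the state is enclosed, and that the width decays at any prescribed exponential rate when the noise and its bounds vanish.

In system identification, persistent noise is known not to prevent convergence. If random noise reaches its bounds, the set of parameters consistent with all the data shrinks to a point \cite{bai,akcay}, for common noise laws at the rate $1/k$ up to logarithms \cite{li,musavi}. These results concern models that are linear in the unknown, and the number of constraints grows with $k$. Reduced-complexity schemes exist \cite{casini}, and \cite{li} notes that the rates of such approximations are unknown. The closest work we know is \cite{coreset}, which selects data online for linearly parametrized models and proves that the volume of the feasible set tends to zero. The recursion of \cite{rangan} has fixed memory and error of order $1/k$ in linear regression, but it returns a point and not an enclosure. We know of no interval observer of fixed order with such a rate for nonlinear systems, whose consistent sets need not be convex or connected.

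In this paper, the linear KKL filter is updated only when a residual comes close to the noise bounds. We prove the following.
\begin{itemize}[leftmargin=*]
\item Under assumptions weaker than those of \cite{dinh}, the observer encloses the state and converges in finite time without noise. This part is elementary, and a sliding window would do as well.
\item If the system is \emph{regular} (Definition~\ref{def:reg}) and the noise is small, random and tightly bounded (Assumption~\ref{ass:rand}), the expected width is $O(\delta/k)$ with no logarithmic loss. For independent, identically distributed (i.i.d.) noise, the worst-case constant of the best observer with unlimited memory is matched within a tolerance $\eta$ at order $O(\log(1/\eta))$ (Theorem~\ref{thm:main}).
\item Regularity cannot be weakened. If any interval observer has expected width $O(\delta/k)$ uniformly over initial states and small uniform noises, then the system is regular, and so ours has it too (Theorem~\ref{thm:iff}).
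\item An observer that reads the data through a data-independent linear filter of order $n_z$, as in \cite{dinh}, has a noise gain at least of order $1/n_z$ at all times, unless nearby solutions merge on their own (Proposition~\ref{prop:low}).
\end{itemize}
Several ideas are borrowed. Discarding uninformative samples goes back to \cite{fogel}, and it underlies disagreement-based active learning \cite{cohn}. Our changes of scale resemble the zooming quantizers of \cite{brockett}. Controlling a rate by local covering numbers is due to Le~Cam \cite{lecam}. The difficulty here is that a memory of fixed size is exposed to overflow at every scale, so the observer must lose little each time and recover quickly.

\textit{Notations:} Vector inequalities are component-wise, $\|\cdot\|$ is the $\infty$-norm, $\diam$ is the corresponding diameter, and $\mathbf 1$ is the vector of ones. The $j$th iterate of $f$ is $f^j$. The interval hull of a set is the smallest closed box containing it; it has the same diameter as the set.

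The following definition places no limit on memory, which matters for our converse results.
\begin{definition}\label{def:io}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k),\qquad y_k=h(x_k)+w_k,
\end{equation}
with $x_k\in\RR^{n_x}$, $y_k\in\RR^{n_y}$ and $x_0$ in a known set $\X_0$. The noise is \emph{admissible} if $w_k^-\le w_k\le w_k^+$ for all $k$, where $w_k^\pm$ are known deterministic vectors. An \emph{interval observer} is a sequence of Borel maps $(y_0,\dots,y_{k-1})\mapsto(x_k^-,x_k^+)$ such that $x_k^-\le x_k\le x_k^+$ for all $k$, all $x_0\in\X_0$ and all admissible noises. Its \emph{width} is $W_k=\|x_k^+-x_k^-\|\in[0,\infty]$.
\end{definition}

We use two classical facts. The second is the usual volume bound on covering numbers.
\begin{lemma}[\cite{prekopa}]\label{lem:logc}
If $w$ is uniform on a cube centered at the origin and $\Phi$ is linear, then $\Phi w$ has an even log-concave density on the range of $\Phi$.
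\end{lemma}
\begin{lemma}\label{lem:cover}
In any normed space of dimension $n$, a ball of radius $R$ is a union of at most $(1+4R/\eta)^n$ sets of diameter at most $\eta$.
\end{lemma}

\section{Main Results}
\subsection{Problem Statement}
Let $g_j=h\circ f^j$. We compare two solutions on a time window through
\[
d_{a,b}(\xi,\xi')=\max_{a\le j<b}\|g_j(\xi)-g_j(\xi')\|,\qquad
D_{a,b}(\xi,\xi')=\sum_{a\le j<b}\|g_j(\xi)-g_j(\xi')\|.
\]
Both are zero if $a=b$.

\begin{assumption}\label{ass:sys}
For system \eqref{eq:sys}:
\begin{enumerate}[label=(A\arabic*)]
\item The sets $\X_0\subset\X\subset\RR^{n_x}$ are closed, and $f:\X\to\X$ is continuous;
\item The map $h$ is Lipschitz on $\X$ with constant $c_h>0$;
\item There are $m\ge1$ and $c_o>0$ such that $c_o\|f^m(\xi)-f^m(\xi')\|\le d_{0,m}(\xi,\xi')$ for all $\xi,\xi'\in\X$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~1 of \cite{dinh} implies ours. There, $f^{-1}$ is a Lipschitz bijection of $\RR^{n_x}$, so $f$ is continuous by invariance of domain. Replace $\X_0$ by its closure and take for $\X$ the closure of the reachable set. Let $m$ be the largest of the distinguishability orders $m_i$. The entries of the backward distinguishability map at $f^m(\xi)$ are entries of $g_0(\xi),\dots,g_{m-1}(\xi)$, so its Lipschitz injectivity gives (A3). We need neither invertibility nor a Lipschitz bound on the dynamics.
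\end{remark}

Let $Y_j$ be the box $[y_j-w_j^+,\,y_j-w_j^-]$. The initial states consistent with the samples $a,\dots,b-1$ form the set
\[
S_{a,b}=\{\xi\in\X_0:\ g_j(\xi)\in Y_j\text{ for }a\le j<b\}.
\]
Every interval observer encloses $f^k(S_{0,k})$. The interval hull of this set is therefore the best interval observer, with width $W_k^*=\diam f^k(S_{0,k})$. It uses the whole history. For i.i.d.\ noise with constant bounds, our benchmark is
\[
\rho_k=\sup_{x_0\in\X}\EE W_k^*,\qquad\text{computed with }\X_0=\X.
\]
We aim to match $\rho_k$ with a fixed number of stored samples, for the following systems.

\begin{definition}\label{def:reg}
A set $\A\subset\X$ with $f(\A)\subset\A$ is \emph{regular}, with \emph{range} $\Delta\in(0,\infty]$, if there are $\theta>0$ and $\nu:(0,1]\to\NN$ such that, for all $x\in\A$:
\begin{enumerate}[label=(R\arabic*)]
\item If $L\ge m$, $\xi\in\X$ and $D_{0,L}(\xi,x)\le\Delta$, then $\|f^L(\xi)-f^L(x)\|\le\theta D_{0,L}(\xi,x)/L$;
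\item If $L\ge2m$, $r>0$, $Lr\le\Delta$ and $\eps\in(0,1]$, then the tube $\{\xi\in\X:d_{0,L}(\xi,x)\le r\}$ is a union of at most $\nu(\eps)$ sets of $d_{L,2L}$-diameter at most $\eps r$.
\end{enumerate}
We write $\beta=\max\{1,c_h\theta\}$.
\end{definition}
Condition (R1) is Lipschitz backward distinguishability in the mean, with one constant for all horizons. Condition (R2) bounds the number of distinct futures in a thin tube.

\subsection{Properties of Regular Sets}
Condition (R1) turns accuracy on a past window into accuracy on a future window of proportional length.
\begin{lemma}\label{lem:pred}
Suppose that Assumption~\ref{ass:sys} holds and that (R1) holds on a forward invariant set $\A$. Let $x\in\A$, $\xi\in\X$, and let $a\ge0$, $M\ge m$, $q\ge1$ be integers. If $D_{a,a+M}(\xi,x)\le R$ and $q^\beta R\le\Delta$, then
\[
\|g_j(\xi)-g_j(x)\|\le\beta q^\beta R/M\qquad\text{for }a+M\le j\le a+qM.
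\]
\end{lemma}
\begin{proof}
Put $D_l=D_{a,a+l}(\xi,x)$. We show by induction that $D_l\le(l/M)^\beta R$ for $M\le l\le qM$. If this holds at $l$, then $D_l\le\Delta$, and (R1) at $f^a(x)$ gives
\[
\|g_{a+l}(\xi)-g_{a+l}(x)\|\le\beta D_l/l\le\beta q^\beta R/M.
\]
Hence $D_{l+1}\le(1+\beta/l)D_l\le(1+1/l)^\beta D_l$, which continues the induction. The display is the claim.
\end{proof}

The next result, proved in the Appendix, asks nothing of the output beyond Assumption~\ref{ass:sys}.
\begin{proposition}\label{prop:class}
Under Assumption~\ref{ass:sys}:
\begin{enumerate}[label=(\alph*)]
\item If $f$ on $\X$ is bi-Lipschitz conjugate to a restriction of a linear map of spectral radius at most $1$, then $\X$ is regular with $\Delta=\infty$;
\item If $f$ on $\X$ is bi-Lipschitz conjugate to a restriction of an integrable map $(I,\phi)\mapsto(I,\phi+\omega(I))$ of $\RR^{n_1}\times(\RR/\mathbb Z)^{n_2}$, then $\X$ is regular;
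\item If $f$ is the flow, over a fixed positive time, of a smooth vector field with a hyperbolic attracting periodic orbit, then every compact forward invariant $\A\subset\X$ in the basin of this orbit is regular. If $\A=\X$, one can take $\Delta=\infty$.
\end{enumerate}
\end{proposition}

\subsection{Interval Observer Design}
The noise is always assumed admissible. Its \emph{margins} at time $k$ are the $2n_y$ components of $w_k-w_k^-$ and $w_k^+-w_k$. Let $\F_k$ be the $\sigma$-field generated by $w_0,\dots,w_{k-1}$. The next assumption is used for the rate and never for the enclosure.

\begin{assumption}\label{ass:rand}
There are $\delta>0$ and $\kappa\ge2$ such that, for all $k$, we have $\|w_k^+-w_k^-\|\le2\delta$ and each margin $\mu$ at time $k$ satisfies
\[
\frac{u}{\kappa\delta}\le\PP(\mu<u\mid\F_k)\le\frac{\kappa u}{\delta}\qquad\text{for }0\le u\le2\delta.
\]
\end{assumption}
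The upper bound then holds for all $u\ge0$. The noise may be biased and correlated. By \emph{uniform noise of level $\delta$} we mean i.i.d.\ noise uniform on $[-\delta,\delta]^{n_y}$, with $w_k^\pm=\pm\delta\mathbf 1$. It satisfies Assumption~\ref{ass:rand} with $\kappa=2$.

The observer has parameters $N\ge m$, $J\ge1$ (integers) and $\Lambda>0$. It divides time into blocks $[t_i,t_{i+1})$ of lengths $\ell_i=t_{i+1}-t_i$ and summarizes block $i$ by a closed set $K_i\subset\X_0$. Start with $t_0=0$ and $K_i=\X_0$ for $i<0$.

\smallskip\noindent\textit{Planning.} At time $t_i$, choose $\xi_i\in K_{i-1}$ by any Borel rule, for instance the lexicographically first point of least Euclidean norm. Call an integer $L$ \emph{feasible} if $N\le L\le Nt_i$ and
\begin{equation}\label{eq:plan}
d_{t_i,t_i+L}(\xi,\xi_i)\le\Lambda/L\qquad\text{for all }\xi\in K_{i-1}.
\end{equation}
Let $L_i$ be the largest feasible integer and $r_i=\Lambda/L_i$. If there is none, let $L_i=N$ and $r_i=\infty$.

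\smallskip\noindent\textit{Filtering.} During block $i$, the sample $y_k$ is \emph{dropped} if $r_i<\infty$ and
\begin{equation}\label{eq:trig}
w_k^-+r_i\mathbf 1\le y_k-g_k(\xi_i)\le w_k^+-r_i\mathbf 1.
\end{equation}
Otherwise it is \emph{stored}, together with its time stamp. The stored boxes $Y_k$ are held by the interval filter
\begin{equation}\label{eq:filter}
z_{k+1}^\pm=A_kz_k^\pm+B_k(y_k-w_k^\mp),\qquad z_0^\pm=0,
\end{equation}
of dimension $n_z=(J+1)Nn_y$. For a dropped sample, $(A_k,B_k)=(I,0)$. For a stored sample, $A_k$ shifts the state down by $n_y$ entries and $B_k=(I_{n_y}\ 0\ \cdots\ 0)^\top$. The block ends as soon as it has stored $N$ samples or processed $L_i$ samples. Thus $N\le\ell_i\le L_i$.

\smallskip\noindent\textit{Inversion.} For $t_i\le k\le t_{i+1}$, let
\begin{equation}\label{eq:K}
K_{i,k}=\{\xi\in\X_0:\ d_{t_i,k}(\xi,\xi_i)\le r_i,\ \ g_j(\xi)\in Y_j\text{ for all stored }j\in[t_i,k)\},
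\end{equation}
and let $K_i=K_{i,t_{i+1}}$. For $t_i\le k<t_{i+1}$, the output is
\begin{equation}\label{eq:out}
[x_k^-,x_k^+]=\text{interval hull of }f^k(\hat S_k),\qquad
\hat S_k=K_{i-J}\cap\dots\cap K_{i-1}\cap K_{i,k}.
\end{equation}
Older blocks are erased. We denote by $\sigma_k=t_{\max\{i-J,0\}}$ the start of the oldest block in use.

\begin{remark}
The matrices in \eqref{eq:filter} are non-negative. If $f$ is invertible, let $T_k$ stack the maps $h\circ f^{j-k}$ over the time stamps $j$ in the filter, with zeros in unused slots. Then $z_k^-\le T_k(x_k)\le z_k^+$, and $T_k$ solves the time-varying KKL equation $T_{k+1}\circ f=A_kT_k+B_kh$. Unlike in \cite{dinh}, the pair $(A_k,B_k)$ depends on the data, and the state has further components. These are $J+1$ triples $(\xi_i,L_i,r_i)$ and a fixed number of time stamps, all integers involved being at most $N(k+1)$. Fixed order refers to this memory. We do not bound the cost of \eqref{eq:plan} and \eqref{eq:out}, which in general are non-convex problems in $n_x$ variables.
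\end{remark}

\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumption~\ref{ass:sys}.
\begin{enumerate}[label=(\roman*)]
\item For all $N\ge m$, $J\ge1$ and $\Lambda>0$, equations \eqref{eq:plan}--\eqref{eq:out} define an interval observer, whose bounds are finite at all times if $\X_0$ is bounded. For every admissible noise, $S_{0,k}\subset\hat S_k\subset S_{\sigma_k,k}$ and
\[
W_k\le c_o^{-1}\max_{k-m\le j<k}\|w_j^+-w_j^-\|\qquad\text{for }k\ge m.
\]
In particular, $W_k=0$ for $k\ge m$ if the noise bounds vanish.
\item Let $\A$ be regular and $\kappa\ge2$. There is $N_0$, depending only on $m,n_y,c_h,\theta,\nu,\kappa$, with the following property. Let $N\ge N_0$, let Assumption~\ref{ass:rand} hold with $2^{\beta+1}N\delta\le\Delta$, and take $\Lambda=N\delta/(8\e n_y\kappa)$. Then, for all $J\ge1$, $x_0\in\A\cap\X_0$, $k\ge m$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:rate}
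\Big(\EE\sup_{j\ge k}W_j^2\Big)^{1/2}\le\frac{54\,\theta N\delta}{k},\qquad
\PP(\sigma_k\ge\eta k)\le\frac{5}{32^{J-1}\eta^3}.
\end{equation}
Moreover, $W_k=O(\sqrt{\log k}/k)$ almost surely.
\item In the setting of (ii), let the noise be i.i.d.\ with constant bounds, and let $32^{J-1}\ge5(54\theta N)^2\eta^{-5}$. Then
\[
\EE W_k\le\rho_{\lceil(1-\eta)k\rceil}+\eta\delta/k\qquad\text{for }k\ge m.
\]
Hence $\limsup_k k\sup_{x_0\in\A\cap\X_0}\EE W_k\le(1-\eta)^{-1}\limsup_k k\rho_k+\eta\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: enclosure.} Condition \eqref{eq:trig} says that the ball of radius $r_i$ about $g_k(\xi_i)$ lies in $Y_k$. The first constraint in \eqref{eq:K} therefore implies the constraints of all dropped samples, that is,
\begin{equation}\label{eq:id}
K_{i,k}=\{\xi\in S_{t_i,k}:\ d_{t_i,k}(\xi,\xi_i)\le r_i\}.
\end{equation}
If $x_0\in K_{i-1}$, then \eqref{eq:plan} and \eqref{eq:id} give $x_0\in K_{i,k}$. By induction, the observer is well defined and $x_0\in\hat S_k$. Every point of $S_{0,k}$ could have produced the same data, so $S_{0,k}\subset\hat S_k$. The inclusion $\hat S_k\subset S_{\sigma_k,k}$ follows from \eqref{eq:id}. For $k\ge m$ we have $k-\sigma_k\ge\min\{k,JN\}\ge m$, and (A3) on the last $m$ samples gives the bound on $W_k$. If $\X_0$ is bounded, $f^k(\X_0)$ is compact. This proves (i).

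For (ii), put $\alpha=1/(8\e n_y\kappa)$, so that $\Lambda=\alpha N\delta$, and take $N\ge4m$. Each $t_i$ is a stopping time for $(\F_k)$, and $\xi_i,L_i,r_i$ are $\F_{t_i}$-measurable. Write $\PP_i$ and $\EE_i$ for conditioning on $\F_{t_i}$. Every $\xi\in K_{i,k}$ satisfies
\begin{equation}\label{eq:tube}
d_{t_i,k}(\xi,x_0)\le2N\delta/L_i,\qquad D_{t_i,k}(\xi,x_0)\le2N\delta.
\end{equation}
Indeed, the first distance is at most $2r_i$ if $r_i<\infty$, and otherwise it is at most $2\delta=2N\delta/L_i$.

\textit{Step 2: early overflow is rare.} Suppose $r_i<\infty$. Since $x_0$ satisfies \eqref{eq:plan}, a sample is stored only if one of its margins is below $2r_i$. Given the past, this has probability at most $4n_y\kappa r_i/\delta=N/(2\e L_i)$. For $N\le l<L_i$, a union bound over the sets of $N$ times and successive conditioning give
\[
\PP_i(\ell_i\le l)\le\binom lN\Big(\frac N{2\e L_i}\Big)^N\le\Big(\frac l{2L_i}\Big)^N.
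\]
So $V_i=L_i/\ell_i$ satisfies $\PP_i(V_i>v)\le(2v)^{-N}$ for $v\ge1$. This also holds if $r_i=\infty$, because then $V_i=1$. Integrating the tail and using $N\ge4$, we get
\begin{equation}\label{eq:over}
\EE_i[V_i^3;\,V_i>1]\le2^{-N}\Big(1+\frac3{N-3}\Big)\le2^{2-N},\qquad
\EE_iV_i^3\le2,\qquad \PP_i(V_i=1)\ge\tfrac12.
\end{equation}

\textit{Step 3: a bad block costs little.} By \eqref{eq:tube}, Lemma~\ref{lem:pred} applies to each $\xi\in K_i$ and $x_0$ with $a=t_i$, $M=\ell_i$, $q=2$ and $R=2N\delta$. Since also $\xi_{i+1}\in K_i$, the triangle inequality gives
\[
d_{t_{i+1},t_{i+1}+\ell_i}(\xi,\xi_{i+1})\le\frac{\beta2^{\beta+2}N\delta}{\ell_i}=\frac{c_1\Lambda}{2\ell_i},\qquad c_1:=\frac{\beta2^{\beta+3}}{\alpha}.
\]
If the integer $\lfloor2\ell_i/c_1\rfloor\le\ell_i$ is at least $N$, it is therefore feasible at $t_{i+1}$, and it is at least $\ell_i/c_1$. Otherwise $2\ell_i/c_1<N\le L_{i+1}$. In both cases,
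\begin{equation}\label{eq:loss}
L_{i+1}\ge\ell_i/c_1.
\end{equation}
Note that $c_1$ does not depend on $N$.

\textit{Step 4: a typical block quadruples the planned length.} Condition on $\F_{t_i}$ and write $t=t_i$, $L=L_i$, $M=\lfloor L/2\rfloor$ and $r=2N\delta/L$. Then $M\ge2m$, $L\le3M$, $r\le2\delta$ and $Mr\le N\delta\le\Delta$. Set $\eps=\alpha/(72\beta15^\beta)$. By (R2) at $x_t$ with horizon $M$, the set
\[
U=\{\xi\in\X_0:\ d_{t,t+L}(\xi,x_0)\le r\}
\]
is a union of at most $\nu(\eps)$ nonempty cells of $d_{t+M,t+2M}$-diameter at most $\eps r$. Fix a point $\zeta$ in each cell. These choices depend only on $(t,L,x_0)$. Call a cell \emph{far} if $D_{t+M,t+2M}(\zeta,x_0)\ge2\eps N\delta$.

Consider a far cell. For $t+M\le j<t+2M$, put $a_j=\|g_j(\zeta)-g_j(x_0)\|\le2\delta$ and choose a component attaining this norm. Let $\mu_j$ be that component of $w_j-w_j^-$ if the difference is positive there, and of $w_j^+-w_j$ otherwise. If the cell meets $S_{t,t+L}$, then $\mu_j\ge a_j-\eps r$ for all these $j$. By Assumption~\ref{ass:rand} and successive conditioning, this has probability at most
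\[
\exp\Big(-\frac1{\kappa\delta}\sum_j\max\{a_j-\eps r,0\}\Big)\le\e^{-\eps N/\kappa}.
\]

Suppose now that $\ell_i=L$ and that no far cell meets $S_{t,t+L}$. By \eqref{eq:id} and \eqref{eq:tube}, $K_i\subset U\cap S_{t,t+L}$. So every $\xi\in K_i$ has $D_{t+M,t+2M}(\xi,x_0)\le3\eps N\delta$. Since $15^\beta\cdot3\eps\le1$, Lemma~\ref{lem:pred} applies with $a=t+M$ and $q=15$, and gives
\[
d_{t+L,t+5L}(\xi,x_0)\le\frac{9\beta15^\beta\eps N\delta}{L}=\frac{\Lambda}{8L}.
\]
By the triangle inequality, $4L$ is feasible at $t_{i+1}$, so $L_{i+1}\ge4L_i$. In all other cases, \eqref{eq:loss} gives $L_i/L_{i+1}\le c_1V_i$. With \eqref{eq:over}, we obtain
\[
\EE_i\big[(L_i/L_{i+1})^3\big]\le\tfrac1{64}+c_1^3\big(\nu(\eps)\e^{-\eps N/\kappa}+2^{2-N}\big).
\]
Choose $N_0\ge4m$ so that the right side is at most $1/32$ for $N\ge N_0$. Iterating, and using $\EE_iV_i^3\le2$, we find
\begin{equation}\label{eq:drift}
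\EE_n\big[\ell_{n+l}^{-3}\big]\le2\cdot32^{-l}L_n^{-3}\qquad\text{for all }n,l\ge0.
\end{equation}

\textit{Step 5: late blocks are long.} For $s>0$, let $i(s)$ be the first index with $t_{i(s)}\ge s$. We claim that, for all $v>0$ and all integers $j\ge0$,
\begin{equation}\label{eq:tail}
\PP\big(\ell_i\le v\text{ for some }i\ge i(s)+j\big)\le5\cdot32^{-j}(v/s)^3.
\end{equation}
For $n\ge0$ and $p\ge1$, let $G_{n,p}=\{t_n<s,\ L_n\ge2^{-p}s\}\in\F_{t_n}$. At most $2^p$ blocks start in $[0,s)$ and have length at least $2^{-p}s$. Since $\PP_n(\ell_n=L_n)\ge1/2$, it follows that $\sum_n\PP(G_{n,p})\le2^{p+1}$.

The lengths of the blocks before $i(s)$ add up to at least $s$. Hence $\ell_{i(s)-p}\ge2^{-p}s$ for some $p\in\{1,\dots,i(s)\}$, and $G_{n,p}$ occurs with $n=i(s)-p$. On the event in \eqref{eq:tail}, we also have $\ell_{n+l}\le v$ for some $l\ge p+j$. By \eqref{eq:drift} and Markov's inequality, the probability of that event is at most
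\[
\sum_{p\ge1}2^{p+1}\sum_{l\ge p+j}2\cdot32^{-l}\,8^p(v/s)^3=\frac{128}{31}\,32^{-j}(v/s)^3.
\]
This proves the claim.

\textit{Step 6: the rate.} Let $j\ge k\ge m$ with $t_i\le j<t_{i+1}$, and put $t'=t_{\max\{i-1,0\}}$. Then $j-t'\ge m$. By \eqref{eq:tube}, every $\xi\in\hat S_j$ has $D_{t',j}(\xi,x_0)\le4N\delta\le\Delta$. So (R1) at $x_{t'}$ yields
\[
W_j\le8\theta N\delta/(j-t').
\]
If $t'<k/2$, then $j-t'>k/2$. Otherwise $i-1\ge i(k/2)$ and $j-t'\ge\ell_{i-1}$. Applying \eqref{eq:tail} with $s=k/2$ and $v=s/u$ gives
\begin{equation}\label{eq:sup}
\PP\Big(\sup_{j\ge k}W_j>\frac{16\theta N\delta\,u}{k}\Big)\le5u^{-3}\qquad\text{for }u\ge1.
\end{equation}
Integration gives $\EE\sup_{j\ge k}W_j^2\le11(16\theta N\delta/k)^2$, and $16\sqrt{11}<54$. The almost sure rate follows from \eqref{eq:sup} with $k=2^n$, $u=\sqrt n$ and the Borel--Cantelli lemma.

Next, let $t_i\le k<t_{i+1}$. If $\sigma_k\ge\eta k$, then $i-1\ge i(\eta k)+J-1$, while $\ell_{i-1}\le k$. So \eqref{eq:tail} with $s=\eta k$ and $v=k$ gives the second bound in \eqref{eq:rate}. This proves (ii).

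\textit{Step 7: the constant.} Let $s=\lfloor\eta k\rfloor$. If $\sigma_k<\eta k$, then $\hat S_k\subset S_{s,k}$ by (i). The noise is i.i.d.\ and $f^s(\X_0)\subset\X$, so restarting the system from $x_s$ shows that $\EE\diam f^k(S_{s,k})\le\rho_{k-s}$. By the Cauchy--Schwarz inequality, \eqref{eq:rate} and the choice of $J$, the event $\sigma_k\ge\eta k$ contributes at most $\eta\delta/k$ to $\EE W_k$. This proves (iii).
\end{proof}

\subsection{Necessity and Lower Bounds}
\begin{theorem}\label{thm:iff}
Let Assumption~\ref{ass:sys} hold with $\X_0=\X$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item There are $C>0$ and $\delta_1>0$ such that, under uniform noise of any level $\delta\le\delta_1$, some interval observer satisfies $\sup_{x_0\in\X}\EE W_k\le C\delta/k$ for all $k\ge m$;
\item The set $\X$ is regular;
\item Statement (a) holds, possibly with other constants, for the observer \eqref{eq:plan}--\eqref{eq:out} with $J=1$ and an $N$ independent of $\delta$.
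\end{enumerate}
The equivalence also holds with $\delta_1=\infty$ in (a) and (c) and $\Delta=\infty$ in (b).
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (c), and (c) implies (a). Assume (a), so that $\rho_k\le C\delta/k$ for $k\ge m$ and $\delta\le\delta_1$. Put $\Delta=\delta_1/n_y$ and $\theta=2Cn_y$. Under uniform noise, a union bound over times and components gives
\begin{equation}\label{eq:two}
\PP(\xi\notin S_{0,L})\le n_yD_{0,L}(\xi,x_0)/(2\delta)\qquad\text{for }\xi\in\X.
\end{equation}

To prove (R1), let $D=D_{0,L}(\xi,x)\le\Delta$. If $D=0$, use (A3). Otherwise take $x_0=x$ and $\delta=n_yD$. By \eqref{eq:two}, $\xi\in S_{0,L}$ with probability at least $1/2$. Hence $\|f^L(\xi)-f^L(x)\|\le2\rho_L\le\theta D/L$.

To prove (R2), fix $x,L,r,\eps$ as in that condition. Let $\zeta_1,\dots,\zeta_n$ be points of the tube at mutual $d_{L,2L}$-distances greater than $\eps r/2$. Take
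\[
M=\lfloor L/2\rfloor\ge m,\qquad\delta=\frac{\eps Lr}{6\beta^23^\beta}\le\delta_1,
\]
and run the system from $x_0=\zeta_p$. We have $\EE\sum_{j=L-M}^{L-1}W_j^*\le C\delta$. So, with probability at least $1/2$, every $\xi\in S_{0,L}$ satisfies $D_{L-M,L}(\xi,\zeta_p)\le2Cc_h\delta\le\beta\delta$. Since $3^\beta\beta\delta\le\Delta$ and $L\le2M+1$, Lemma~\ref{lem:pred} with $a=L-M$ and $q=3$ then gives
\[
d_{L,2L}(\xi,\zeta_p)\le\beta^23^\beta\delta/M\le\eps r/2.
\]
On this event, $S_{0,L}$ contains no other point of the family.

Let $Q_p\subset\RR^{n_yL}$ be the cube of side $2\delta$ centered at $(g_j(\zeta_p))_{j<L}$. When $x_0=\zeta_p$, the data are uniform on $Q_p$. We have thus shown that at least half of the volume of each $Q_p$ lies outside all the other cubes. All of them lie in one cube of side $2\delta+2r$, so
\[
n/2\le(1+r/\delta)^{n_yL}\le\exp(6n_y\beta^23^\beta/\eps).
\]
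For a maximal family, the $d_{L,2L}$-balls of radius $\eps r/2$ about the $\zeta_p$ cover the tube. This proves (R2).
\end{proof}

It remains to show that $1/k$ is the right order and that a fixed linear filter cannot reach it. Call the system \emph{self-contracting} if, for some $k\ge m$ and $r>0$, all $\xi,\xi'\in\X$ with $d_{0,k}(\xi,\xi')\le r$ satisfy $\|f^k(\xi)-f^k(\xi')\|\le d_{0,k}(\xi,\xi')/(2c_h)$. The output distance of such a pair then halves every $k$ steps, so by (A3) the two solutions merge exponentially.

\begin{proposition}\label{prop:low}
Let Assumption~\ref{ass:sys} hold, with uniform noise of level $\delta$. Consider an interval observer whose output at time $k$ is a function of $\Phi(y_0,\dots,y_{k-1})$, where $\Phi$ is a deterministic linear map of rank at most $n$, with $n\ge1$. If $x_0,\xi\in\X_0$ and $d_{0,k}(\xi,x_0)\le\delta/(n+1)$, then
\begin{equation}\label{eq:low}
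\PP\big(W_k\ge\|f^k(\xi)-x_k\|\big)\ge1/\e.
\end{equation}
Suppose further that $\X_0=\X$, that the system is not self-contracting, and that such an observer is given for each $\delta\le\delta_1$. Then
\begin{equation}\label{eq:gain}
\sup_{0<\delta\le\delta_1}\ \sup_{x_0\in\X}\frac{\EE W_k}{\delta}\ge\frac1{2\e c_h(n+1)}\qquad\text{for }k\ge m.
\end{equation}
\end{proposition}
\begin{proof}
Stack the first $k$ values into vectors $y$, $w$ and $g(\xi)$. Let $Z=\Phi([-\delta,\delta]^{kn_y})$ and $u=n/(n+1)$. By Lemma~\ref{lem:logc}, the density $\varphi$ of $\Phi w$ satisfies $\varphi(uz)\ge\varphi(z)$. A change of variables gives $\PP(\Phi w\in uZ)\ge u^n\ge1/\e$. On this event,
\[
\Phi(y-g(\xi))=\Phi w+\Phi(g(x_0)-g(\xi))\in uZ+(1-u)Z=Z.
\]
So the initial state $\xi$, with some admissible noise, produces the same value $\Phi y$. The output box must then contain both $f^k(\xi)$ and $x_k$, which proves \eqref{eq:low}.

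If the system is not self-contracting, there is a pair with $d_{0,k}(\xi,x_0)\le\delta_1/(n+1)$ and $\|f^k(\xi)-x_k\|>d_{0,k}(\xi,x_0)/(2c_h)$. By (A3), $d_{0,k}(\xi,x_0)>0$. Taking $\delta=(n+1)d_{0,k}(\xi,x_0)$ in \eqref{eq:low} gives \eqref{eq:gain}.
\end{proof}

The two filter states of \cite{dinh} differ by a data-independent vector, so Proposition~\ref{prop:low} applies to that observer with $n=n_z$, whatever its tuning and its inverse map. With $\Phi$ the identity and $n=kn_y$, it applies to every interval observer and gives a lower bound of order $1/k$.

\begin{remark}
For some systems, no interval observer converges uniformly under persistent noise. Suppose that two distinct points have backward orbits in $\X$ whose output distances are summable, as on an unstable manifold. Move both points back until the sum is at most $\delta/n_y$, and call the resulting distinct points $x$ and $x'$. Starting $k$ steps earlier, \eqref{eq:two} gives $\rho_k\ge\|x-x'\|/2$ for all $k$ under uniform noise. Homoclinic pairs play a similar role in \cite{lalley}.
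\end{remark}

\section{An Illustrative Example}
We revisit the example of \cite{dinh}. For $0<\tau\le1$, let
\[
f(x)=Fx,\qquad F=\begin{pmatrix}1&-\tau\\ \tau&1-\tau^2\end{pmatrix},\qquad h(x)=x_1^2-x_2^2+x_1+x_2,
\]
on the invariant ellipse $\X_0=\X=\{x_1^2-\tau x_1x_2+x_2^2\le1\}$. The eigenvalues of $F$ are $\e^{\pm\mathrm i\omega}$, where $\cos\omega=1-\tau^2/2$ and $0<\omega\le\pi/3$. Hence $b=\sup_{k\in\mathbb Z}\|F^k\|$ is finite.

The sequence $g_j(\xi)$ is a linear combination of the $j$th powers of the five distinct numbers $1,\e^{\pm\mathrm i\omega},\e^{\pm2\mathrm i\omega}$. By inverting a Vandermonde matrix, five consecutive values determine linearly its part at the frequencies $\pm\omega$, which is $(1\ \ 1)F^j\xi$. This determines $\xi$, because $F$ has no real eigenvector. So Assumption~\ref{ass:sys} holds with $m=5$, and $\X$ is regular with $\Delta=\infty$ by Proposition~\ref{prop:class}(a).

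Take uniform noise of level $\delta\le1$ and any $x_0\in\X$. The ellipse is convex and contains $(\pm1,0)$, and $c_hb\ge1$. It therefore contains a point $\xi$ at distance $\delta/(c_hb(n+1))$ from $x_0$. With $C=54\theta N$, the bounds \eqref{eq:low} and \eqref{eq:rate} give the following for all $k\ge5$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Observer&Expected width\\ \hline
Any linear filter of order $n_z$, including \cite{dinh}&$\ge\delta/(\e c_hb^2(n_z+1))$\\
Any interval observer&$\ge\delta/(\e c_hb^2(k+1))$\\
\eqref{eq:plan}--\eqref{eq:out}, tuned as in Theorem~\ref{thm:main}(ii)&$\le C\delta/k$\\ \hline
\end{tabular}
\end{center}

In this example, the observer usually returns exactly the optimal interval. Suppose that $\sigma_k<\eta k$, that $W_k\le u\delta/k$, and that all margins at times $j<\lfloor\eta k\rfloor$ are at least $c_hbu\delta/k$. Every $\xi\in\hat S_k$ has $\|g_j(\xi)-g_j(x_0)\|\le c_hbW_k$ for all $j$. It therefore satisfies the erased constraints too, and $\hat S_k=S_{0,k}$. By \eqref{eq:rate} and a union bound,
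\[
\PP(\hat S_k\ne S_{0,k})\le\frac5{32^{J-1}\eta^3}+\frac{C^2}{u^2}+c_hbu\eta.
\]
Choose $u$ large, then $\eta$ small, then $J$ large. This makes the probability as small as desired, with one order that serves for all $k\ge5$ and all $x_0$.

\section{Conclusion}
Triggering the KKL filter on extreme residuals preserves the guarantees of \cite{dinh}. For regular systems under small, tightly bounded random noise, it also drives the expected width to zero at the rate $\delta/k$ with a fixed order. Regularity is exactly the condition under which unlimited memory attains this rate uniformly for small uniform noise. The convergence result relies on an exact model and on noise bounds that are not overestimated. Efficient ways to carry out the planning and inversion steps, and the order needed when the optimal width tends to zero more slowly than $1/k$, are left open.

\appendix
\section*{Appendix: Proof of Proposition~\ref{prop:class}}
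We first show that the following property implies regularity, with $\Delta=\infty$ if $\varrho=\infty$.

\smallskip\noindent(P) There are $\varrho\in(0,\infty]$, $b\ge1$, $\lambda\in(0,1)$ and $n\ge1$ such that, for each base point $x\in\A$, one can assign to every $\xi\in\X$ a polynomial $P_\xi:\RR\to\RR^n$ of degree at most $n$ for which
\[
b^{-1}\|P_\xi(k)-P_{\xi'}(k)\|\le\|f^k(\xi)-f^k(\xi')\|\le b\|P_\xi(k)-P_{\xi'}(k)\|+b\lambda^k\|\xi-\xi'\|
\]
whenever the solutions from $\xi$ and $\xi'$ are within $\varrho$ of the solution from $x$ at times $0,\dots,k$.

\smallskip
There is $c_n$ such that every such polynomial and every integer $K\ge0$ satisfy
\begin{equation}\label{eq:poly}
\|P(K)\|\le\frac{c_n}{K+1}\sum_{j=0}^K\|P(j)\|.
\end{equation}
To see this, rescale $[0,K]$ to $[0,1]$. The polynomials of degree at most $n$ with supremum norm one on $[0,1]$ form a compact set. On it, the Riemann sums of $\|P\|$ converge uniformly to $\int_0^1\|P\|$, which has a positive minimum. This gives \eqref{eq:poly} for large $K$, and for each of the finitely many other $K$ the constant $K+1$ works.

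\textit{Proof of (R1).} Let $D=D_{0,L}(\xi,x)\le c_o\varrho$ and $a_j=\|f^j(\xi)-f^j(x)\|$. By (A3), $c_oa_j\le D_{j-m,j}(\xi,x)$ for $m\le j\le L$. Hence $a_j\le D/c_o\le\varrho$ and $\sum_{j=m}^La_j\le mD/c_o$. Apply (P) with base point $f^m(x)$, and \eqref{eq:poly} with $K=L-m$. We get
\[
a_L\le\Big(\frac{b^2c_nm}{L-m+1}+b\lambda^{L-m}\Big)\frac D{c_o}\le\frac{\theta D}{L},
\]
with $\theta$ independent of $L\ge m$.

\textit{Proof of (R2).} Put $R=\beta2^\beta/c_o$ and $\Delta=\varrho/R\le c_o\varrho$. Let $Lr\le\Delta$ and $d_{0,L}(\xi,x)\le r$. Lemma~\ref{lem:pred}, with range $c_o\varrho$ and $q=2$, gives $d_{0,2L}(\xi,x)\le c_oRr$. By (A3), $a_j\le Rr\le\varrho$ for $m\le j\le2L$. With base point $f^m(x)$, the sequences
\[
\big(P_{f^m(\xi)}(j)-P_{f^m(x)}(j)\big)_{0\le j\le2L-m}
\]
therefore lie in a ball of radius $bRr$, for the maximum norm, in a space of dimension at most $n(n+1)$. By Lemma~\ref{lem:cover}, this ball splits into sets of diameter at most $\eps r/(2bc_h)$, whose number is bounded independently of $x,L,r$. By (P), the corresponding parts of the tube have $d_{L,2L}$-diameter at most
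\[
\eps r/2+2c_hb\lambda^{L-m}Rr.
\]
This is at most $\eps r$ once $L\ge L_0(\eps)$. For $L<L_0(\eps)$, apply Lemma~\ref{lem:cover} directly to the vectors $(g_j(\xi)-g_j(x))_{L\le j<2L}$. They have norm at most $c_oRr$ and dimension less than $n_yL_0(\eps)$.

It remains to check (P), which is preserved by bi-Lipschitz conjugacy, in the three cases.

\textit{(a)} Let $\Pi$ be the spectral projection for the eigenvalues of modulus one. On its range, write the linear map as $HU$, where $H$ is semisimple, $U$ is unipotent, and they commute. The powers $H^k$, $k\in\mathbb Z$, are bounded, and the complementary part of the dynamics decays exponentially. So (P) holds with $P_\xi(k)=U^k\Pi\xi$ and $\varrho=\infty$.

\textit{(b)} Take $\varrho=1/8$ and a base point $(\bar I,\bar\phi)$. For $\xi=(I,\phi)$, let $u,v\in(-\frac12,\frac12]^{n_2}$ represent $\phi-\bar\phi$ and $\omega(I)-\omega(\bar I)$, and set $P_\xi(k)=(I,u+kv)$. While the angular offset from the base solution stays in $[-\frac18,\frac18]^{n_2}$, its increments lie in $[-\frac14,\frac14]^{n_2}$ and are congruent to $v$. They therefore equal $v$. The distance at time $k$ between two such solutions is thus $\|P_\xi(k)-P_{\xi'}(k)\|$.

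\textit{(c)} We use the theorem on isochrons \cite{guck,hps}. The basin carries a $C^1$ asymptotic phase $\phi$, with values in $\RR/2\pi\mathbb Z$, which advances at a constant speed along the flow. On each compact subset of the basin, points of equal phase satisfy $\|f^k(\xi)-f^k(\xi')\|\le c\lambda^k\|\xi-\xi'\|$ for some $c$ and some $\lambda<1$.

Choose $\varrho$ so that the closed $\varrho$-neighborhood of $\A$ lies in the basin, or take $\varrho=\infty$ if $\A=\X$. All points concerned then lie in a compact subset of the basin. Let $P_\xi$ be the constant $(\cos\phi(\xi),\sin\phi(\xi))$ in the basin, and zero elsewhere. The lower bound in (P) holds because phase differences are conserved and $\phi$ is Lipschitz on compact sets.

For the upper bound, move one of the two points, say $\xi'$, forward along the flow for a time $s$ of at most half a period, to a point $\xi''$ with the phase of $\xi$. Then $s=O(\|P_\xi-P_{\xi'}\|)$. The vector field is bounded along the solutions concerned, so $\|f^k(\xi'')-f^k(\xi')\|=O(s)$ uniformly in $k\ge0$. Also $\|f^k(\xi)-f^k(\xi'')\|\le c\lambda^k(\|\xi-\xi'\|+O(s))$. Adding the two estimates gives (P).\hfill$\square$

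\begin{thebibliography}{99}
\bibitem{gouze} J.-L. Gouz\'e, A. Rapaport, and M. Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol. 133, 2000.
\bibitem{tahir} A. M. Tahir and B. A\c{c}\i kme\c{s}e, ``Synthesis of interval observers for nonlinear discrete-time systems,'' arXiv:2011.04093, 2020.
\bibitem{khajenejad} M. Khajenejad, F. Shoaib, and S. Z. Yong, ``Interval observer synthesis for locally Lipschitz nonlinear dynamical systems via mixed-monotone decompositions,'' arXiv:2202.11689, 2022.
\bibitem{holzinger} N. Holzinger and M. Althoff, ``A comparison of set-based observers for nonlinear systems,'' arXiv:2602.03646, 2026.
\bibitem{dinh} T. N. Dinh and G. Q. B. Tran, ``A unified KKL-based interval observer for nonlinear discrete-time systems,'' arXiv:2401.14505, 2024.
\bibitem{brivadis} L. Brivadis, V. Andrieu, and U. Serres, ``Luenberger observers for discrete-time nonlinear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
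\bibitem{tran} G. Q. B. Tran and P. Bernard, ``Arbitrarily fast robust KKL observer for nonlinear time-varying discrete systems,'' \emph{IEEE Trans. Automatic Control}, vol. 69, 2024.
\bibitem{bai} E.-W. Bai, H. Cho, and R. Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol. 34, pp. 1245--1249, 1998.
\bibitem{akcay} H. Ak\c{c}ay, ``The size of the membership-set in a probabilistic framework,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{li} Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' in \emph{Proc. Int. Conf. Machine Learning}, 2024.
\bibitem{musavi} N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.
\bibitem{casini} M. Casini, A. Garulli, and A. Vicino, ``A linear programming approach to online set membership parameter estimation for linear regression models,'' \emph{Int. J. Adaptive Control and Signal Processing}, vol. 31, 2017.
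\bibitem{coreset} J. Li, D. Shi, and L. Shi, ``Online coreset selection for learning dynamic systems,'' arXiv:2506.22804v2, 2026.
\bibitem{rangan} S. Rangan and V. K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Information Theory}, vol. 47, 2001.
\bibitem{fogel} E. Fogel and Y. F. Huang, ``On the value of information in system identification---bounded noise case,'' \emph{Automatica}, vol. 18, 1982.
\bibitem{cohn} D. Cohn, L. Atlas, and R. Ladner, ``Improving generalization with active learning,'' \emph{Machine Learning}, vol. 15, 1994.
\bibitem{brockett} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 45, 2000.
\bibitem{lecam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Annals of Statistics}, vol. 1, 1973.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
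\bibitem{lalley} S. P. Lalley, ``Beneath the noise, chaos,'' \emph{Annals of Statistics}, vol. 27, 1999.
\bibitem{guck} J. Guckenheimer, ``Isochrons and phaseless sets,'' \emph{J. Mathematical Biology}, vol. 1, 1975.
\bibitem{hps} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Mathematics 583, Springer, 1977.
\end{thebibliography}
\end{document}
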